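# Scales and Switches for Weighted Gradual Semantics in Argumentation Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradual semantics specify acceptability degrees through fixed point equations, which may have several solutions on a cyclic graph. The known general criteria for uniqueness are sufficient conditions. We prove a converse to them.

We consider semantics in which the degree of an argument depends continuously and monotonically on the degrees of its attackers and supporters, subject to three mild conditions on arguments with at most two attackers. Every such semantics is of exactly one of two kinds. Either it has a *scale*, a single reparametrisation of the degrees that makes the update map of every graph nonexpansive, or it builds arbitrarily sharp *switches*. In the first case, for each fixed $\varepsilon>0$, the equations can be satisfied up to $\varepsilon$ with a number of updates independent of the graph. In the second case some graphs have exponentially many solutions, and the same task is PPAD-hard for a constant $\varepsilon$.

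In particular, every such semantics with unique degrees on all graphs has a scale. If the semantics is also real analytic and resilient (a condition on the extreme degrees 0 and 1), a scale is necessary and sufficient for uniqueness and convergence on all graphs.

**Keywords:** Argumentation · Gradual semantics · Inverse problems · Convergence

## 1 Introduction

An abstract argumentation framework [1] is a directed graph of arguments and attacks. A *weighted gradual semantics* [2] computes the acceptability degree of each argument from its initial weight and the degrees of its attackers. On a cyclic graph this description is circular, so each new semantics needs a proof that its equations determine the degrees.

Libman, Oren and Yun [3], extending Pu et al. [4], gave one proof for all update rules $c/(1+f(x))$ with $f$ bounded, non-negative, homogeneous and increasing. For a subfamily they also solved four inverse problems, including that of recovering weights from degrees [5]. They asked how the family of semantics admitting such a theory is characterised.

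Their rules share a feature: none expands distances when degrees are measured logarithmically. This suggests three questions. Does every semantics that is well defined on all graphs have such a hidden unit of measurement? Is having one enough? What happens to a semantics without one?

We answer these questions for *standard* semantics (Definition 2.2). This class includes the weighted h-categorizer, max-based, Euler-based, quadratic energy, DF-QuAD and MLP-based semantics. Our contributions are as follows.

- A standard semantics has a scale or is switching, and never both (Theorem 3.6). Neither differentiability nor a decomposition into aggregation and influence is assumed.
- With a scale, approximate solutions of any fixed accuracy need a bounded number of updates. Without one, finding them is PPAD-hard for some fixed accuracy (Theorems 4.1 and 4.2).
- Every well-defined standard semantics has a scale. The converse holds for analytic resilient semantics (Theorem 4.3).
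- For smooth standard semantics with values in $(0,1)$, the continuous-time dynamics converges on all graphs from all starting points exactly when there is a scale (Theorem 4.3).
- For analytic resilient standard semantics of attack graphs that are continuous and strictly increasing in the weight, a scale is exactly what is needed for the degrees to be unique and the four inverse problems to be solved (Proposition 5.1).

The inverse problem is also our main tool. Adjusting weights moves a perturbation from any degree to any other, and this allows perturbations at different degrees to be measured against each other.

Earlier work gives sufficient conditions and counterexamples. Amgoud and Doder [6] proved convergence for a class of evaluation methods. Mossakowski and Neuhaus [7] proved convergence under derivative bounds, and divergence for their sum-based bipolar semantics. Potyka [8] derived those convergence results from the contraction principle and proposed continuous-time dynamics as a remedy for divergence. Alfano et al. [9] recently gave finer conditions, using strongly connected components and the signs of cycles. To our knowledge, neither the necessity of a scale nor the complexity dichotomy was known.

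Outside argumentation, converses of the contraction principle, starting with Bessaga's [10], produce an unstructured metric for a given map. A scale is instead one function of one variable that serves all graphs at once. Such functions are chosen by hand, under the name of *potentials*, in proofs of correlation decay [11, 12]. Our construction adapts Haar's method of covering numbers [13], and our hardness proof uses the Pure-Circuit problem [14].

Section 2 fixes the setting and Section 3 states the dichotomy. Sections 4 and 5 draw its consequences for convergence and for inverse problems. Section 6 gives two examples with sharp thresholds, and Section 7 concludes. Appendix A lists the notation and Appendix B contains the proofs.

## 2 Background

Once the weight of an argument and its numbers of attackers and supporters are fixed, a semantics provides a function that updates its degree. We identify the semantics with the set of these functions.

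**Definition 2.1 (Local semantics).** A **rule** is a continuous function $R:[0,1]^k\to[0,1]$, with $k\ge0$, each of whose variables is either *positive* ($R$ is nondecreasing in it) or *negative* ($R$ is nonincreasing in it). A **local semantics** $\Sigma$ is a set of rules.

A **framework** over $\Sigma$ has arguments $1,\dots,n$. Each argument $i$ has a rule $R_i\in\Sigma$ and a list of distinct *parents*, one for each variable of $R_i$. The **update map** $T$ on $X=[0,1]^n$ applies each $R_i$ to the degrees of the parents of $i$. A **solution** is a fixed point of $T$. An **$\varepsilon$-solution** is a point $x\in X$ with $\|T(x)-x\|_\infty\le\varepsilon$.

Attackers correspond to negative variables and supporters to positive ones. Weighted attacks simply give further rules. Solutions exist by Brouwer's theorem.

**Definition 2.2 (Standard semantics).** A local semantics $\Sigma$ is **standard** if the following hold.

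- **(P1)** $\Sigma$ contains every constant $w\in(0,1)$ as a rule without variables.
- **(P2)** There is a continuous function $(w,x)\mapsto N_w(x)$ on $[0,1]^2$ with $N_w(0)=w$ such that, for $0<w<1$, $N_w$ belongs to $\Sigma$ and is strictly decreasing.
- **(P3)** $\Sigma$ contains a symmetric nonincreasing rule $G(x,y)$ such that $G(x,x)$ is strictly decreasing.

These are the rules for arguments with zero, one and two attackers. Nothing more is required of the other rules.

**Example 2.3.** The rules $w/(1+\|x\|_p)$ form a standard semantics for each $1\le p\le\infty$. The cases $p=1$ and $p=\infty$ are the h-categorizer and max-based semantics. The following bipolar semantics (see [9] for their definitions) are also standard.

| Semantics | $N_w(x)$ |
|---|---|
| DF-QuAD | $w(1-x)$ |
| Quadratic energy | $w/(1+x^2)$ |
| Euler-based | $1-(1-w^2)/(1+we^{-x})$ |
| MLP-based | $w/(w+(1-w)e^{x})$ |

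The card-based semantics is not standard, because an attacker of arbitrarily small positive weight has a non-vanishing effect.

We call $\Sigma$ **well defined** if every update map is a scoring dynamics in the sense of [3]. This means that it has a unique fixed point, to which its iterates converge from every starting point. When required on all graphs, the two halves of this definition coincide, by a doubling device from the theory of monotone systems [15].

**Proposition 2.4.** *For a local semantics, every framework has a unique solution if and only if, in every framework, the iterates of $T$ converge from every starting point.*

Some results need further regularity. Given a framework, let $B_0=X$ and let $B_{m+1}$ be the smallest box containing $T(B_m)$. These boxes are nested and $T$-invariant, and they contain all solutions.

**Definition 2.5.** A local semantics is

- **interior** if all its rules take values in $(0,1)$;
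- **resilient** if every framework has a box $B_m$ each of whose sides is a point or lies in $(0,1)$;
- **analytic** if every rule, with any subset of its variables held fixed, is real analytic in the others on the open cube.

A standard semantics is **smooth** if its rules extend to $C^1$ functions on Euclidean space and, on $(0,1)^2$, the function $N_w(x)$ is $C^1$ and strictly increasing in $w$.

**Example 2.6.** Interior semantics are resilient, with $m=1$. For weights in $(0,1)$, the Euler-based, MLP-based and quadratic energy semantics are interior and smooth, and the first two are analytic.

The semantics $w/(1+\|x\|_p)$ with weights in $[0,1]$ is resilient, with $m=2$. Indeed, a side of $B_2$ is a point if the argument has weight zero or has no attacker of positive weight, and otherwise it lies in $(0,1)$. This semantics is analytic for $p<\infty$.

## 3 Rephrasing Gradual Semantics with Scales and Switches

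### 3.1 Scales

Let $\phi:(0,1)\to\mathbb R$ be continuous and strictly increasing. Extend it to $0$ and $1$ by its possibly infinite limits. Put $d(x,y)=|\phi(x)-\phi(y)|$ for $x\ne y$, and $d(x,x)=0$. For vectors, put $d(x,y)=\max_j d(x_j,y_j)$.

**Definition 3.1 (Scale).** The function $\phi$ is a **scale** for $\Sigma$ if
$$d(R(x),R(y))\le d(x,y)\qquad\text{for all }R\in\Sigma\text{ and all }x,y.\tag{1}$$

It suffices to check (1) on the open cube. Clamping the coordinates to $[\delta,1-\delta]$ does not increase $d$, and $d$ is lower semicontinuous, so we may let $\delta\to0$.

**Example 3.2.** Let $f$ be non-negative, homogeneous and increasing. If $x$ and $y$ agree coordinatewise up to a factor $e^r$, then so do $1+f(x)$ and $1+f(y)$. Hence $\phi=\log$ satisfies (1) for the rules $c/(1+f(x))$ of [3].

### 3.2 Switches

A **term** is an expression built from variables and rules of $\Sigma$. It describes a tree-shaped debate whose variable leaves receive their degrees from outside. Let $\mathcal U$ be the set of monotone functions $[0,1]\to[0,1]$ computed by terms in one variable. It is closed under composition.

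**Definition 3.3 (Switching semantics).** Fix levels $0\le\alpha<\beta\le1$. A *rising switch* for $[s,t]$ with tolerance $\eta$ is a nondecreasing $\Theta\in\mathcal U$ that is within $\eta$ of $\alpha$ on $[0,s]$ and within $\eta$ of $\beta$ on $[t,1]$. A *falling switch* is nonincreasing, with the levels exchanged.

The semantics is **switching** if, for some fixed levels, both kinds of switch exist for all $0\le s<t\le1$ and all $\eta>0$.

### 3.3 The dichotomy

The two behaviours are separated by one number, which measures how far a debate can amplify an arbitrarily small change. We write $|I|$ for the length of an interval $I$, and call $I$ *proper* if it is closed and $|I|>0$.

**Definition 3.4 (Gain).** For a proper interval $I\subseteq[0,1]$ put $g(I)=\sup_{U\in\mathcal U}|U(I)|$. The **gain** of $\Sigma$ is $\gamma=\inf_I g(I)$.

The next lemma follows from solving the inverse problem for a single attack.

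**Lemma 3.5.** *Let $\Sigma$ be standard, let $I$ be proper, and let $y\in(0,1)$. There is a strictly increasing $V\in\mathcal U$, and also a strictly decreasing one, such that $y$ is interior to $V(I)$. Both can be chosen as compositions of two or three rules $N_w$.*

**Theorem 3.6 (Dichotomy).** *A standard semantics has a scale if $\gamma=0$, and is switching if $\gamma>0$. It cannot both have a scale and be switching.*

The proof uses only (P1) and (P2). When $\gamma=0$, we start from a tiny interval of degrees and call *small* every interval of uncertainty it can cause in a debate. The scale counts, in the limit, how many small intervals fit between two degrees. When $\gamma>0$, a term with nearly maximal amplification on a narrow window has almost no variation left for the surrounding region. This produces a switch.

## 4 Characterising Well-Defined Semantics

An **$\varepsilon$-perturbation** of $\Sigma$ is a local semantics obtained by replacing each rule with one uniformly within $\varepsilon$ of it. A **damped trajectory** is a sequence in $X$ satisfying $x(t+1)=(1-h)x(t)+hT(x(t))$ for a fixed $0<h<1$, or a path in $X$ satisfying the continuous-time equation of [8],
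$$\dot x=T(x)-x.\tag{2}$$

**Theorem 4.1.** *Let $\Sigma$ be a local semantics with a scale.*

1. *For each $\varepsilon>0$ it has a well-defined $\varepsilon$-perturbation.*
2. *For each $\varepsilon>0$ there are $m$, $\rho>0$ and an algorithm that finds an $\varepsilon$-solution of any framework, using $m$ evaluations of $T$ to accuracy $\rho$ and $O(n)$ further operations.*
3. *If $\Sigma$ is resilient, the solution set of every framework is contractible.*
4. *If $\Sigma$ is interior, every damped trajectory converges to a solution.*

The algorithm uses a finite table that depends on $\Sigma$ and $\varepsilon$. We do not claim that this table can be computed from $\varepsilon$. Parts 3 and 4 adapt classical results on nonexpansive maps [16, 17]. In part 4, the damping takes place in the original degrees and needs no knowledge of the scale.

**Theorem 4.2.** *Let $\Sigma$ be a standard switching semantics.*

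1. *Some framework has a disconnected solution set, so the solution set of $m$ disjoint copies has at least $2^m$ components. For some $\varepsilon>0$, no $\varepsilon$-perturbation of $\Sigma$ is well defined.*
2. *There are a finite set $\Sigma_0\subseteq\Sigma$ and a constant $\varepsilon>0$ such that finding an $\varepsilon$-solution of a framework over $\Sigma_0$ is PPAD-hard.*
3. *If $\Sigma$ is smooth, there is a framework on which (2) fails to converge from Lebesgue-almost every starting point.*

Since these are the only two cases, the implications become equivalences.

**Theorem 4.3 (Characterisation).** *Let $\Sigma$ be standard.*

1. *If $\Sigma$ is well defined, it has a scale. More precisely, it has a scale if and only if it has a well-defined $\varepsilon$-perturbation for every $\varepsilon>0$.*
2. *If $\Sigma$ is resilient, it has a scale if and only if all its solution sets are connected.*
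3. *If $\Sigma$ is resilient and analytic, it has a scale if and only if it is well defined.*
4. *If $\Sigma$ is interior and smooth, it has a scale if and only if (2) converges on every framework from every starting point.*

Thus, for an analytic resilient standard semantics, a single graph with two solutions, or a single oscillating iteration, already implies PPAD-hardness. If the semantics is also interior and smooth, continuous time gives convergence on all graphs from all starting points only when plain iteration already does.

Lins [18] studied fixed points of analytic maps that are nonexpansive in a polyhedral norm. Our scale need not be analytic, so part 3 uses a topological argument.

**Example 4.4.** Analyticity cannot be dropped from part 3. Let $f(t)=\max\{1-t,\ \tfrac23-\tfrac t2\}$. The rules $w\,f(\max_jx_j)$, with $\max\emptyset=0$, form a resilient standard semantics with scale $\phi(x)=x$. Yet two mutually attacking arguments of weight 1 have the solutions $(t,1-t)$ for all $t\in[\frac13,\frac23]$.

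## 5 Solving Inverse Problems with Scales

We return to attack graphs with weights in $[0,1]$. Suppose that an argument of weight $w$ with $k$ attackers has the rule $F_k(w;\cdot)$. If the semantics is well defined, each graph has a *scoring scheme* $\sigma$, which sends weights to degrees. Let $D_\sigma$ be its image. The problems of [3] ask for the following.

- **Inverse:** a function $\operatorname{inv}$ such that $x\in D_\sigma$ exactly when $\operatorname{inv}(x)\in[0,1]^n$, in which case $\sigma(\operatorname{inv}(x))=x$.
- **(Topological) reflection:** $\sigma$ is injective (a homeomorphism onto $D_\sigma$).
- **Projective preference ordering:** every $y\in X$ has a positive multiple in $D_\sigma$.
- **Radiality:** if $x\in D_\sigma$, then $tx\in D_\sigma$ for all $0\le t\le1$.

**Proposition 5.1.** *Suppose that each $F_k$ is jointly continuous, nonincreasing in $x$ and strictly increasing in $w$, with $F_k(w;0)=w$. If the semantics is well defined, it solves all these problems.*

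*Consequently, if it is standard, resilient and analytic, then it has a scale if and only if its equations determine, on every graph, a unique scoring scheme and this scheme solves all these problems.*

Topological reflection gives continuity one graph at a time. For the weights of arguments without parents, a scale gives one bound for all graphs.

**Proposition 5.2.** *Let $\Sigma$ be standard and well defined, and let $d$ come from a scale for it. If the weights of the arguments without parents each change by at most $r$ in $d$, then every acceptability degree changes by at most $r$ in $d$.*

## 6 New Gradual Semantics

By Theorem 4.3, nothing is lost by designing a standard semantics around a scale. In the other direction, we have a simple test. Suppose that a rule maps $I^k$ onto an interval strictly containing a proper interval $I\subset(0,1)$. Then (1) fails for every $\phi$, so the semantics is switching.

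### 6.1 The exponential max-based semantics

For $\kappa>0$, consider the standard semantics with rules $w\exp(-\kappa\max_jx_j)$. We use $\phi(x)=\sqrt x$, a familiar potential for exponential recursions [12]. In the coordinates $z_j=\sqrt{x_j}$, a rule becomes $\sqrt w\exp(-\kappa(\max_jz_j)^2/2)$. Its Lipschitz constant is at most
$$\max_{z\ge0}\kappa z e^{-\kappa z^2/2}=\sqrt{\kappa/e}.$$
The semantics therefore has a scale for $\kappa\le e$ and is well defined for $\kappa<e$. For $\kappa>1$, neither the identity nor the logarithm is a scale.

For $\kappa>e$, the fixed point $x^*$ of $e^{-\kappa x}$ satisfies $\kappa x^*e^{\kappa x^*}=\kappa>e$. The slope there is $-\kappa x^*<-1$, so the test applies to a short interval centred at $x^*$. Approximate evaluation is then PPAD-hard.

### 6.2 The odds-based bipolar semantics

Let $w\in(0,1)$ and $\kappa>0$. Define the degree $R$ of an argument with attackers $x_i$ and supporters $y_j$ by
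$$\frac R{1-R}=\frac w{1-w}\left(\frac{1+\sum_jy_j}{1+\sum_ix_i}\right)^{\kappa}.$$
This semantics is standard, interior, smooth and analytic. Take $\phi(x)=\log\frac x{1-x}$. The derivative of $\log(1+\sum_ix_i)$ with respect to $\phi(x_j)$ is $x_j(1-x_j)/(1+\sum_i x_i)$. With $k$ attackers, these derivatives sum to at most $k/(k+1)$, and the same holds for supporters. So for $\kappa\le\frac12$, every update map is a contraction of $(B_1,d)$.

Now take $k$ attackers and $k$ supporters, all of degree $w$. Then $R=w$, and the absolute partial derivatives of $R$ sum to $2\kappa kw(1-w)/(1+kw)$. For $\kappa>\frac12$ this exceeds 1 when $w$ is small and $k$ is then large, so the test applies.

The semantics is thus well defined exactly when $\kappa\le\frac12$, and it is PPAD-hard to evaluate approximately otherwise. For every $\kappa$, enough attackers or supporters move a degree arbitrarily close to 0 or 1. The conflict between contraction and open-mindedness observed in [8] therefore depends on the scale in which contraction is measured.

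## 7 Conclusions

We have shown that a standard gradual semantics is either nonexpansive in a scale or able to simulate logical gates. A scale, such as the logarithmic one behind [3, 4], is therefore necessary for such a semantics to be well defined. It is also sufficient when the semantics is analytic and resilient.

Our construction of the scale uses a limit and is not effective. It remains open whether its existence can be decided for, say, rules given by rational functions. It would also be useful to treat semantics that violate (P2), and to determine whether the divergence in Theorem 4.2(3) can always be obtained from the initial weights as the starting point.

## Appendix A. List of symbols

| Symbol | Meaning |
|---|---|
| $\Sigma$, $R$ | local semantics, rule |
| $N_w$, $G$ | rules for one and two attackers |
| $X$, $T$, $B_m$ | space of scores, update map, enclosing boxes |
| $\phi$, $d$ | scale and its distance |
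| $\mathcal U$ | monotone functions computed by terms in one variable |
| $g(I)$, $\gamma$ | amplification of $I$, gain |
| $\Theta$; $\alpha,\beta$ | switch and its levels |
| $I_\varepsilon$ | the interval $[\frac12-\varepsilon,\frac12+\varepsilon]$ |

## Appendix B. Proofs

### Proof of Proposition 2.4

Suppose that solutions are always unique. For $p,q\in X$, let $\bar T(p,q)$ apply each rule with its positive variables read from $p$ and its negative variables read from $q$. Then
$$\hat T(p,q)=(\bar T(p,q),\bar T(q,p))$$
is the update map of a framework with $2n$ arguments.

Write $B_m=[l^m,u^m]$. By monotonicity, $(u^{m+1},l^{m+1})=\hat T(u^m,l^m)$. The boxes are nested, so their corners converge, say to $l$ and $u$. Both $(u,l)$ and $(l,u)$ are fixed by $\hat T$, so $u=l$. Since $T^m(X)\subseteq B_m$, all iterates converge to this point.

Conversely, let $x\ne y$ be two solutions of a framework. The map $(p,q)\mapsto(T(q),T(p))$ is also an update map, and its iterates from $(x,y)$ alternate between $(x,y)$ and $(y,x)$. ∎

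### Proof of Lemma 3.5

Since $N_1(0)=1$, there is $\delta\in(0,1)$ with $N_1(z)>y$ for all $z\le\delta$. Let $V_0$ be $N_\delta$ or $N_\delta\circ N_\delta$. These maps are strictly monotone in opposite directions and take values in $[0,\delta]$.

Choose $x$ interior to $I$ and put $z=V_0(x)$. As $0\le N_w(z)\le w$ for $0<w<1$, continuity gives $N_0(z)=0<y<N_1(z)$. Hence $N_w(z)=y$ for some $w\in(0,1)$. The map $V=N_w\circ V_0$ is continuous and strictly monotone, and $V(x)=y$. So $y$ is interior to $V(I)$. ∎

### Proof of Theorem 3.6

Suppose that there is a scale. Every term is then nonexpansive for $d$. A switch for $[s,t]$ with a fixed tolerance $\eta<(\beta-\alpha)/2$ would give $d(s,t)\ge d(\alpha+\eta,\beta-\eta)>0$. This fails when $s$ and $t$ are close enough to $\frac12$, so the two cases exclude each other.

For any proper $I$, Lemma 3.5 gives $V\in\mathcal U$ with $I_\varepsilon\subseteq V(I)$ for all small $\varepsilon$. Hence $g(I_\varepsilon)\le g(I)$ for those $\varepsilon$, and
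$$\lim_{\varepsilon\to0}g(I_\varepsilon)=\gamma.\tag{3}$$

**The case $\gamma=0$.** Let $\mathcal P$ be the set of functions $S(p,q)$ computed by terms that are nondecreasing in $p$ and nonincreasing in $q$. Fix $0<\varepsilon<\frac12$ and write $I_\varepsilon=[a,b]$. Call a closed interval *small* if it is contained in $[S(a,b),S(b,a)]$ for some $S\in\mathcal P$. Taking $S(p,q)=p$ shows that $I_\varepsilon$ is small.

*Claim 1: Small intervals have length at most $2g(I_\varepsilon)$. If $K_1,\dots,K_k$ are small and $R$ is a rule or a member of $\mathcal U$, then $R(K_1\times\dots\times K_k)$ is small.*

By (P1), the functions $S(\cdot,a)$ and $S(a,\cdot)$ belong to $\mathcal U$. Therefore
$$S(b,a)-S(a,b)=\big(S(b,a)-S(a,a)\big)+\big(S(a,a)-S(a,b)\big)\le2g(I_\varepsilon).$$

Let $S_j$ witness that $K_j$ is small. Substitute $S_j(p,q)$ for the $j$th variable of $R$ if that variable is positive, and $S_j(q,p)$ if it is negative. The resulting function $S$ belongs to $\mathcal P$. By monotonicity, $S(a,b)\le R\le S(b,a)$ on $K_1\times\dots\times K_k$. This proves Claim 1.

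From now on, $J$ and $K$ denote compact intervals in $(0,1)$. Let $\nu_\varepsilon(K)$ be the least number of small intervals that cover $K$.

*Claim 2: $\nu_\varepsilon(K)$ is finite. If $J$ is proper, then $\nu_\varepsilon(J)\to\infty$ as $\varepsilon\to0$, and $\nu_\varepsilon(K)\le C(K,J)\,\nu_\varepsilon(J)$ with a constant independent of $\varepsilon$.*

By Claim 1, each $V\in\mathcal U$ sends a cover of $J$ by small intervals to a cover of $V(J)$ by small intervals. By Lemma 3.5 and compactness, finitely many sets $V(J)$ cover $K$. Their number serves as $C(K,J)$. Taking $J=I_\varepsilon$ proves finiteness. Finally, $\nu_\varepsilon(J)\ge|J|/(2g(I_\varepsilon))$, which tends to infinity by (3). This proves Claim 2.

*Claim 3: For $x\le y\le z$ in $(0,1)$,*
$$\nu_\varepsilon([x,z])\le\nu_\varepsilon([x,y])+\nu_\varepsilon([y,z])\le\nu_\varepsilon([x,z])+1.\tag{4}$$
*Moreover, let $R$ be a rule with $k\ge1$ variables, let $x,y\in(0,1)^k$, and let $J_j$ be the interval with endpoints $x_j$ and $y_j$. If $K$ lies between $R(x)$ and $R(y)$, then*
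$$\nu_\varepsilon(K)\le\max_j\nu_\varepsilon(J_j).\tag{5}$$

Closed subintervals of small intervals are small. So a cover by $m$ small intervals can be trimmed to a subdivision into $m$ consecutive, possibly degenerate, small intervals. Splitting one of them at $y$ gives the second inequality in (4). The first follows by joining two covers.

For (5), let $m$ be its right-hand side. Subdividing each $J_j$ gives vectors $x=x^0,x^1,\dots,x^m=y$ such that $x^{r-1}_j$ and $x^r_j$ always lie in a common small interval. By Claim 1, so do $R(x^{r-1})$ and $R(x^r)$. These $m$ intervals cover $K$. This proves Claim 3.

Fix $J_0=[\frac13,\frac23]$ and a nonprincipal ultrafilter on the integers $n\ge3$. Taking limits along it, define
$$\ell(K)=\lim_n\frac{\nu_{1/n}(K)}{\nu_{1/n}(J_0)}.$$
By Claim 2, $\ell(K)$ is finite, and $\ell(K)\ge1/C(J_0,K)>0$ if $K$ is proper. The denominator tends to infinity, so (4) makes $\ell$ additive on adjacent intervals. Hence there is a strictly increasing $\phi:(0,1)\to\mathbb R$ with $\phi(y)-\phi(x)=\ell([x,y])$ for $x\le y$.

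We check that $\phi$ is continuous. Let $y\in(0,1)$ and $\delta>0$. Cutting $J_0$ into more than $1/\delta$ pieces gives a proper $J$ with $\ell(J)<\delta$. By Lemma 3.5, some compact interval $K$ with $y$ in its interior lies in a set $V(J)$. Then $\nu_\varepsilon(K)\le\nu_\varepsilon(J)$ for all $\varepsilon$, so $\ell(K)<\delta$, as required.

Finally, (5) gives $\ell(K)\le d(x,y)$ for every $K$ between $R(x)$ and $R(y)$. Taking the supremum over $K$ proves (1) on the open cube. Thus $\phi$ is a scale.

**The case $\gamma>0$.** For each $n\ge3$, use (3) to choose $\varepsilon_n$ with $g(I_{\varepsilon_n})<\gamma+1/n$. For small $\delta$, the strictly increasing map $V_n=N_{1/2}\circ N_\delta$ sends all of $[0,1]$ into $I_{\varepsilon_n}$. The interval $V_n(I_{1/n})$ is proper, so some $U_n\in\mathcal U$ maps it onto an interval of length greater than $\gamma-1/n$. The monotone function $H_n=U_n\circ V_n$ then satisfies
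$$\gamma-\tfrac1n<|H_n(I_{1/n})|\le|H_n([0,1])|<\gamma+\tfrac1n.$$
It therefore varies by less than $2/n$ on each side of $I_{1/n}$. Pass to a subsequence on which $H_n(0)$ and $H_n(1)$ converge. Their limits differ by $\gamma$. Call the smaller one $\alpha$ and the larger one $\beta$.

Given $s<t$, take $V$ from Lemma 3.5 with $\frac12$ interior to $V([s,t])$. For large $n$, it sends $[0,s]$ and $[t,1]$ to opposite sides of $I_{1/n}$. So $H_n\circ V$ is a switch for $[s,t]$, with tolerance tending to zero. The two possible directions of $V$ give the two kinds of switch. ∎

### Proof of Theorem 4.1

**Part 1.** Normalise $\phi(\frac12)=0$. Choose $0<\delta<\min\{\frac12,\frac\varepsilon2\}$, let $c$ be the clamping map onto $[\delta,1-\delta]$, and put
$$\psi(y)=\phi^{-1}\big(\lambda\,\phi(c(y))\big).$$
For $\lambda<1$ close to 1, we have $|\psi(y)-y|\le\varepsilon$ on $[0,1]$. Replace each rule $R$ by $\psi\circ R$. The new update map $T_\psi$ sends $X$ into $Q=[\delta,1-\delta]^n$ and is a $\lambda$-contraction of $(Q,d)$. The contraction principle applies.

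**Part 2.** Take $\psi$ as in part 1, for $\varepsilon/2$. Choose $\theta>0$ such that $d(y,y')\le\theta$ implies $|y-y'|\le\varepsilon/2$ on $[\delta,1-\delta]$. The function $\phi\circ\psi$ is uniformly continuous. So there are $\rho>0$ and a finite table which, from any $\rho$-approximation of $y$, returns a rational in $[\delta,1-\delta]$ within $d$-distance $(1-\lambda)\theta/4$ of $\psi(y)$.

Use the table to iterate $T_\psi$ approximately from $(\frac12,\dots,\frac12)$. After $m$ steps, the iterate $x$ is within $d$-distance $\lambda^md(\delta,1-\delta)+\theta/4$ of the fixed point of $T_\psi$. This is at most $\theta/2$ for some $m$ independent of the framework. Then $d(x,T_\psi(x))\le\theta$, and so $\|x-T(x)\|_\infty\le\varepsilon$.

**Part 3.** Take the box $B_m$ given by resilience, drop its degenerate sides, and apply $\phi$ to the others. This turns $T$ into a sup-norm nonexpansive self-map $\Phi$ of a compact box $C$.

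For $u\in C$ and $0<\lambda<1$, let $r_\lambda(u)$ be the fixed point of $z\mapsto\lambda\Phi(z)+(1-\lambda)u$. The map $r_\lambda$ is nonexpansive, fixes every fixed point of $\Phi$, and satisfies
$$\|r_\lambda(u)-\Phi(r_\lambda(u))\|_\infty\le(1-\lambda)\operatorname{diam}C.$$
By the Arzelà–Ascoli theorem, these maps converge uniformly along some sequence $\lambda\to1$. The limit retracts $C$ onto the fixed point set, which is therefore contractible.

**Part 4.** From time 1 onwards, the trajectory lies in a compact box $Q\subset(0,1)^n$ containing $T(X)$. We prove convergence for every $d$-nonexpansive self-map $T$ of a compact box in $(0,1)^n$, by induction on $n$. The case $n=0$ is trivial.

In discrete time, and in continuous time by variation of constants, for $s<t$ we have
$$x(t)=\theta x(s)+(1-\theta)\bar y.\tag{6}$$
Here $0<\theta<1$, and $\bar y$ is a weighted average of the points $T(x(u))$ with $s\le u\le t$.

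For any fixed point $p$, the function $r(t)=d(x(t),p)$ is nonincreasing. Otherwise there are $s<t$ with $r(s)<r(t)=M=\max_{[s,t]}r$. Balls for $d$ are boxes, so $d(\bar y,p)\le M$. Since $d(x(s),p)<M$, equation (6) gives $d(x_i(t),p_i)<M$ for every $i$, a contradiction.

Fix $p$ and let $r_\infty=\lim r(t)$. We may assume that $r_\infty>0$. By compactness (Arzelà–Ascoli in continuous time), some shifts $x(t_k+\cdot)$ with $t_k\to\infty$ converge to a damped trajectory $y$. It satisfies $d(y(t),p)=r_\infty$ for all $t$.

There are then an index $i$ and a value $c$ with $d(c,p_i)=r_\infty$ such that $y_i(t)=c$ for arbitrarily large $t$. This $c$ is an endpoint of the $i$th side of the ball of radius $r_\infty$ about $p$. Applying (6) to $y$ therefore forces $y_i(s)=c$ at all earlier times, so $y_i$ is constant.

The other coordinates of $y$ form a damped trajectory of the nonexpansive map obtained by fixing coordinate $i$ at $c$. By induction, $y$ converges to a point $q$. As the limit of a damped trajectory, $q$ is fixed by $T$. It is also a limit point of $x$. Since $d(x(t),q)$ is nonincreasing, $x(t)\to q$. ∎

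### Proof of Theorem 4.2

By Theorem 3.6 we have $\gamma>0$, and we use the switches constructed in its proof. In these, each occurrence of the variable is the sole input of a rule $N_w$. We turn a term into a tree with one argument for each occurrence of a rule. We can then identify its variable leaves with arbitrary arguments without creating repeated parents.

Fix rationals with $\alpha<s_0<s_1<s_2<\beta$, and put $\eta_0=\frac12\min\{s_0-\alpha,\ \beta-s_2\}$.

**Part 1.** Let $\Theta$ be a rising switch for $[s_0,s_2]$ with tolerance $\eta_0$, and identify its variable leaves with its root. Solutions of the resulting framework correspond, through the degree of the root, to fixed points of $\Theta$. We have $\Theta(s_0)<s_0$ and $\Theta(s_2)>s_2$. So there are fixed points in $[0,s_0)$ and in $(s_2,1]$, while $s_0$ is not one. The solution set is therefore disconnected.

Both strict inequalities survive small uniform perturbations of the finitely many rules involved. The perturbed framework thus still has two solutions.

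**Part 2.** An instance of Pure-Circuit has a set of nodes, each of which is an output of exactly one gate. The task is to label the nodes by $0,1,\bot$ so that the following constraints hold.

- **NOR** (two inputs, one output): if both inputs are 0, the output is 1; if some input is 1, the output is 0.
- **PURIFY** (one input, two outputs): at least one output is in $\{0,1\}$; if the input is in $\{0,1\}$, both outputs equal it.

This problem is PPAD-complete [14, Theorem 2.1]. We read a degree as 0 if it is at most $s_0$, as 1 if it is at least $s_2$, and as $\bot$ otherwise. We construct terms whose value is within $\eta_0$ of $\alpha$ whenever they must output 0, and within $\eta_0$ of $\beta$ whenever they must output 1.

For PURIFY, use rising switches for $[s_0,s_1]$ and $[s_1,s_2]$ with tolerance $\eta_0$. Both reproduce an input that reads as 0 or 1. The first outputs 1 on inputs at least $s_1$, and the second outputs 0 on inputs at most $s_1$.

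For NOR, (P3) gives $G(\alpha,\alpha)\ge G(\alpha,\beta)\ge G(\beta,\beta)$, with at least one inequality strict. We use the fact that a switch with tolerance $\eta$ takes all its values in $[\alpha-\eta,\beta+\eta]$.

Suppose that the first inequality is strict, and choose $G(\alpha,\beta)<s<t<G(\alpha,\alpha)$. Let $\Theta$ be a rising switch for $[s_0,s_2]$ with sufficiently small tolerance. By continuity, monotonicity and symmetry, $G(\Theta(x),\Theta(y))$ is at least $t$ when both inputs read as 0, and at most $s$ when either reads as 1. Follow this term by a rising switch for $[s,t]$ with tolerance $\eta_0$.

Otherwise choose $G(\beta,\beta)<s<t<G(\alpha,\beta)$, and let $\Theta$ be a falling switch for $[s_0,s_2]$ with sufficiently small tolerance. Now $G(\Theta(x),\Theta(y))$ is at most $s$ when both inputs read as 0, and at least $t$ when either reads as 1. Follow this term by a falling switch for $[s,t]$ with tolerance $\eta_0$.

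These three terms use a finite set $\Sigma_0$ of rules. For each node of an instance, take a copy of the appropriate tree, and identify its variable leaves with the roots belonging to the inputs of its gate. The resulting framework has linear size.

By uniform continuity and induction on depth, there is $\varepsilon>0$, depending only on the three terms, with the following property. In every $\varepsilon$-solution, each root is within $\eta_0$ of the value of its term at the degrees of its inputs. Since $\alpha+2\eta_0\le s_0$ and $\beta-2\eta_0\ge s_2$, reading the roots solves the instance.

**Part 3.** We first construct a nonincreasing $H\in\mathcal U$ with a fixed point at which $H'<-1$.

Choose $y_1\in(\alpha,\beta)$ with $N_{1/2}'(y_1)<0$. There are $c>0$, weights $0<w_-<\frac12<w_+<1$ and a proper interval $Y\subset(\alpha,\beta)$ around $y_1$ such that $N_w'(y)\le-c$ on $[w_-,w_+]\times Y$. By strict monotonicity in $w$, after shrinking $Y$ we can choose $s<t$ with
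$$N_{w_-}(y)<s<t<N_{w_+}(y)\quad\text{for all }y\in Y,\qquad t-s<c|Y|.$$

Take a rising switch with $\Theta([s,t])\supseteq Y$. The mean value theorem gives $x_0\in[s,t]$ with $\Theta(x_0)\in Y$ and $\Theta'(x_0)\ge|Y|/(t-s)>1/c$. Choose $w\in[w_-,w_+]$ with $N_w(\Theta(x_0))=x_0$. Then $H=N_w\circ\Theta$ satisfies $H(x_0)=x_0$ and $H'(x_0)<-1$.

Join an odd number $m$ of copies of the tree of $H$ in a ring, with each root feeding the next copy. The iterate $H^m$ is nonincreasing, so this framework has a unique solution, in which every root has degree $x_0$. Let $J$ be the Jacobian of $T$ there.

For each path from a variable leaf to the root of the tree, multiply the partial derivatives along the path by $z^{\text{length}}$. Let $P(z)$ be the sum of these monomials. Then $P(0)=0$ and $P(1)=H'(x_0)<-1$. Solving $v=zJv$ through one tree multiplies the value at the preceding root by $P(z)$. Hence $1/z$ is an eigenvalue of $J$ whenever $P(z)^m=1$.

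There is $z_0\in(0,1)$ with $P(z_0)=-1$. Nonconstant polynomials are open maps, so the image under $P$ of $\{z\ne0:\operatorname{Re}(1/z)>1\}$ is a neighbourhood of $-1$. For large odd $m$, it contains an $m$th root of unity. For such $m$, the linearisation of (2) has an eigenvalue with positive real part.

Extend $T$ to a bounded $C^1$ map on $\mathbb R^n$. By the centre-stable manifold theorem [19, Theorem III.7], the points whose forward orbits stay near this equilibrium lie in a $C^1$ disc of positive codimension. The points converging to it therefore lie in countably many preimages of that disc under the flow, and they form a null set. A convergent trajectory in $X$ must converge to the unique solution, which proves the claim. ∎

### Proof of Theorem 4.3

Parts 1, 2 and 4 follow by combining Theorems 3.6, 4.1 and 4.2. For part 3, it remains to show that a resilient analytic semantics with a scale is well defined.

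Let $Z$ be the solution set of a framework, and take the box given by resilience. Fix the coordinates in which this box is degenerate, and let $E$ index the others. Then $Z$ is a compact subset of $(0,1)^E$. It is exactly the zero set there of the $n$ real analytic functions $T(x)_i-x_i$.

A nonempty compact real analytic set of dimension $k$ is triangulable [20] and has a nonzero fundamental class modulo 2 [21]. That is, $H_k(Z;\mathbb Z/2)\ne0$ for $k=\dim Z$. By Theorem 4.1(3), $Z$ is contractible, so $k=0$ and $Z$ is a single point. Proposition 2.4 completes the proof. ∎

### Proof of Proposition 5.1

The hypotheses give $F_k(0;x)=0$. For $w>1$, put $F_k(w;x)=F_k(1;x)+w-1$. Suppose that argument $i$ has $k_i$ attackers, with degrees $x_{\mathrm{Att}(i)}$. Let $\operatorname{inv}(x)_i$ be the unique $w\ge0$ with $F_{k_i}(w;x_{\mathrm{Att}(i)})=x_i$. By strict monotonicity, it is computable whenever $F_{k_i}$ is.

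A vector $x$ is the solution for the weights $w\in[0,1]^n$ exactly when $w=\operatorname{inv}(x)$. This solves the inverse and reflection problems. The map $\sigma$ has a closed graph and acts between compact spaces, so it is continuous. Being injective, it is a homeomorphism onto
$$D_\sigma=\{x\in X:\ x_i\le F_{k_i}(1;x_{\mathrm{Att}(i)})\text{ for all }i\}.$$
This set is closed under decreasing coordinates, so it is radial. It contains a neighbourhood of 0 in $X$ because $F_k(1;0)=1$, which solves the projective preference ordering problem.

The last assertion follows from Proposition 2.4 and Theorem 4.3(3). ∎

### Proof of Proposition 5.2

Iterate the two update maps from a common starting point. By induction and (1), the iterates remain within $d$-distance $r$ of each other. They converge to the two solutions, and $d$ is lower semicontinuous. ∎
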